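\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Extremal Sources and Reverse Water-Filling for the Quadratic Rényi Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under squared error, the Gaussian is the hardest source of a given covariance, and its rate-distortion function is given by reverse water-filling. We prove the counterpart of this theorem when rate is measured by Sibson's $\alpha$-mutual information, in every dimension $d$ and for every positive order $\alpha>1-2/d$, $\alpha\neq1$. For $\alpha>1$, the hardest source at all distortion levels is the Student law with $2\alpha/(\alpha-1)$ degrees of freedom. For $\alpha<1$, it is a beta-type law on an ellipsoid. We find the rate-distortion functions of these sources exactly, and extend the result to perception constraints that depend only on means and covariances. For $\alpha>1$, a single code with common randomness serves all sources of the given covariance, at a Campbell cost within a constant of the minimax optimum. The constant depends only on $\alpha$. We also show that the formulas recently stated for the Gaussian Rényi rate-distortion-perception function are strict upper bounds for every $\alpha\ne1$.
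\end{abstract}

\section{Introduction}
The quadratic Gaussian problem is the benchmark of lossy compression for two reasons~\cite{cover}. It can be solved exactly, and its solution is the worst case over all sources with the same covariance. Both facts concern Shannon's mutual information, which measures average description length. When long descriptions are penalized exponentially, as in Campbell's cost~\cite{campbell}, the relevant quantity is Sibson's $\alpha$-mutual information $I_\alpha$~\cite{sibson,verdu,hill}.

Wei and Kountouris~\cite{wei} recently combined $I_\alpha$ with the rate-distortion-perception (RDP) framework of~\cite{blau}, with heavy-tailed data and distribution shift as motivation. They state that the Gaussian test channel remains optimal for a Gaussian source, which would give
\begin{equation}\label{eq:claimed}
R_\alpha(D)=\tfrac12\log\big(1+\alpha(\sigma^2-D)/D\big).
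\end{equation}
This cannot hold in general. For $\sigma=1$, a one-bit quantizer attains $D=1-2/\pi$ with $I_\alpha\le\log2$, whereas \eqref{eq:claimed} exceeds $\frac12\log4.5$ at $\alpha=2$. The usual proof of the worst-case property also fails. It applies one Gaussian test channel to every source, but for $\alpha\ge3$ such a channel has infinite $I_\alpha$ on some inputs of finite variance~\cite[Prop.~1]{milanian}.

Earlier work on Rényi costs in lossy compression includes the exponents of guessing subject to distortion~\cite{arikan} and high-resolution scalar quantization~\cite{kreitmeier}. On the coding side, Hill, Alajaji and Linder~\cite{hill} extended the strong functional representation lemma~\cite{li} to Campbell's cost. Flamich \emph{et al.}~\cite{flamich} then determined the Campbell cost of simulating a given channel within a constant, in terms of a new functional. These coding results do not say which channel should be simulated. We know of no earlier valid exact solution of the quadratic problem of~\cite{wei} for a continuous source.

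In this work, we show that both properties of the Gaussian benchmark survive once the Gaussian is replaced by a source that depends on $\alpha$. First, for $\alpha>1-2/d$, we identify the hardest source of a given covariance and compute its rate-distortion function (Theorems~\ref{thm:main}--\ref{thm:water}). This range contains all orders when $d\le2$, and all orders above one in every dimension. Second, we solve the worst-case RDP problem in the same range for perception measures determined by means and covariances (Theorem~\ref{thm:rdp}), and we show that Gaussian test channels are never optimal for the scalar Gaussian source (Proposition~\ref{prop:gauss}). Finally, for $\alpha>1$, we show that the resulting function is the minimax Campbell cost up to a constant independent of dimension, covariance and constraints (Theorem~\ref{thm:code}).

The extremal laws belong to the families known to maximize Rényi entropy under a covariance constraint~\cite{lutwak,johnson}. Our proofs do not use that property. They rest on a kernel for which three integrals are, respectively, constant, constant and quadratic in the free variable. The first gives the converse, the second defines a test channel, and the third makes the cost of that channel depend on the source only through its covariance.

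Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} states the extremal theorems and treats perception and the scalar case, and Section~\ref{sec:code} gives the coding theorem. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, and $\log y=-\infty$ for $y\le0$. We write $y_+=\max\{y,0\}$ and $y_+^0=1\{y>0\}$. Functions of symmetric matrices act on eigenvalues, $\preceq$ is the positive semidefinite order, and $A^\dagger$ is the pseudoinverse. The set of laws on $\mathbb R^d$ with mean zero and covariance $\Sigma\succ0$ is $\cP(\Sigma)$. The \emph{error matrix} of a reproduction $\hat X$ is $\E(X-\hat X)(X-\hat X)^\top$. Throughout, $\alpha\in(0,1)\cup(1,\infty)$ and
\[
\beta=\frac{\alpha}{\alpha-1},\qquad \eta=\frac{\alpha-1}{2},\qquad\text{so that}\qquad \beta\eta=\frac\alpha2,\quad 2\eta(\beta-1)=1,\quad \alpha(\beta-1)=\beta .
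\]
The condition $\alpha>1-2/d$ is equivalent to $1+\eta d>0$.

\subsection{Rényi information quantities}
For laws with densities $f_1,f_2$ with respect to a common measure, the Rényi divergence is $D_\alpha(f_1\|f_2)=\frac1{\alpha-1}\log\int f_1^\alpha f_2^{1-\alpha}$, and $D_\infty(f_1\|f_2)=\log\operatorname{ess\,sup}f_1/f_2$.

\begin{definition}[Sibson's information~\cite{sibson}]
$I_\alpha(X;Y)=\inf_Q D_\alpha(P_{XY}\|P_X\times Q)$.
\end{definition}

We use two standard facts~\cite{verdu,esposito}. Processing $Y$ cannot increase $I_\alpha$. If the channel has density $W(y|x)$ and $I_\alpha<\infty$, the unique minimizer $Q$ has density proportional to $(\E\, W(y|X)^\alpha)^{1/\alpha}$.

\subsection{Rate-distortion and rate-distortion-perception functions}
\begin{definition}[Rényi RDP function~\cite{wei}]
For $X\sim P$ and a perception measure $d_P$,
\[
R_\alpha(P;D,\Delta)=\inf\big\{I_\alpha(X;Y):\ \E|X-Y|^2\le D,\ d_P(P,P_Y)\le\Delta\big\}.
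\]
\end{definition}
We write $R_\alpha(P;D)$ when there is no perception constraint. These functions refer to a single source vector. We derive our results from the matrix version
\[
\cR_\alpha(P;M)=\inf\big\{I_\alpha(X;\hat X):\ \E(X-\hat X)(X-\hat X)^\top\preceq M\big\}.
\]
For this version a linear change of variables reduces every covariance to $\Id$.

\section{The Worst-Case Rényi Rate-Distortion-Perception Function}\label{sec:main}
\subsection{The extremal source}
Assume $\alpha>1-2/d$. Put $g(x)=1+\eta|x|^2$ and define two probability densities on $\{g>0\}$:
\begin{equation}\label{eq:pq}
p(x)\propto g(x)^{-\beta-d/2},\qquad q(z)\propto g(z)^{1-\beta-d/2}.
\end{equation}
For $\alpha>1$ these are Student laws with $2\alpha/(\alpha-1)$ and $2/(\alpha-1)$ degrees of freedom. For $\alpha<1$ they are supported on a ball. In both cases a beta integral shows that $p\in\cP(\Id)$. Let $p_\Sigma$ be the image of $p$ under $\Sigma^{1/2}$.

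Let $V=U^{-1/\beta}$, with $U$ uniform on $(0,1)$. It has mean $\alpha$ and density $|\beta|v^{-\beta-1}$ on $\mathcal V$, where $\mathcal V=(1,\infty)$ if $\alpha>1$ and $\mathcal V=(0,1)$ if $\alpha<1$. For $S,M\succeq0$ define
\begin{gather*}
\Pi(v)=\det(\Id+vS)^{-1/2},\qquad G(S)=\E\,\Pi(V),\qquad \mu(S)=\tfrac1\alpha\E[V\Pi(V)],\\
\kappa(S,M)=1+\eta\big(d-\tr[(\Id+S)M]\big),\qquad
\Psi(S,M)=\beta\log\kappa(S,M)-\log G(S),
\end{gather*}
and
\begin{equation}\label{eq:Phi}
\Phi_\alpha(M)=\sup_{S\succeq0}\Psi(S,M).
\end{equation}
Both $\Psi$ and $\Phi_\alpha$ are nonincreasing in $M$. If $\alpha<1$, then $\kappa\ge1+\eta d>0$. The function $\Phi_\alpha$ takes the place of $-\frac12\log\det M$ in the Shannon theory.

\begin{theorem}[Hardest source]\label{thm:main}
Let $\alpha>1-2/d$ and $0\preceq M\preceq\Id$. Every $P\in\cP(\Id)$ satisfies
\[
\cR_\alpha(P;M)\le\cR_\alpha(p;M)=\Phi_\alpha(M),
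\]
and $p$ is the only law in $\cP(\Id)$ that attains equality for all such $M$. Moreover, if $D_\infty(P\|p)<\infty$, then $\cR_\alpha(P;M)\ge\Phi_\alpha(M)-D_\infty(P\|p)$.
\end{theorem}

The optimal test channel is explicit. For $S\succ0$ put $C=(\Id+S)^{1/2}$, $H=S^{1/2}$, $T=C^{-1}H$, and
\begin{equation}\label{eq:K}
K(x,z)=g(x)-\eta|Cx-Hz|^2=g(z)-\eta|Cz-Hx|^2 .
\end{equation}
Both expressions equal $1+\eta(2x^\top CHz-x^\top Sx-z^\top Sz)$. Consider the channel
\begin{equation}\label{eq:W}
W_S(z|x)=\frac{q(z)\,K(x,z)_+^{\beta-1}}{\mu(S)},\qquad \hat X=TZ .
\end{equation}

\begin{theorem}[Optimal test channel]\label{thm:channel}
Let $\alpha>1-2/d$ and $S\succ0$. Then $W_S(\cdot|x)$ is a probability density whenever $g(x)\ge0$. For $X\sim p$, its error matrix and rate are
\begin{equation}\label{eq:param}
M_S=\frac{\E[V\Pi(V)(\Id+VS)^{-1}]}{\E[V\Pi(V)]},\qquad
I_\alpha(X;\hat X)=\Phi_\alpha(M_S)=\frac1{\alpha-1}\log\frac{G(S)}{\mu(S)^\alpha}.
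\end{equation}
If $\alpha>1$, then every $M$ with $0\prec M\prec\Id$ equals some $M_S$. In that case the first and second moments of $(X,\hat X)$ are the same for all sources in $\cP(\Id)$, and $I_\alpha(X;\hat X)\le\Phi_\alpha(M_S)$ for all of them.
\end{theorem}

\begin{theorem}[Rényi reverse water-filling]\label{thm:water}
Let $\alpha>1-2/d$, let $\Sigma\succ0$ have eigenvalues $\sigma_i^2$, and let $0<D\le\tr\Sigma$. The maximum of $R_\alpha(P;D)$ over $\cP(\Sigma)$ is attained by $p_\Sigma$ and equals
\begin{equation}\label{eq:water}
\sup_{\theta>0}\Bigg\{\beta\log\bigg(1+\frac{\eta}{\theta}\Big(\sum_i\min\{\theta,\sigma_i^2\}-D\Big)\bigg)
-\log\int_0^1\prod_i\bigg(1+u^{-1/\beta}\Big(\frac{\sigma_i^2}\theta-1\Big)_+\bigg)^{-1/2}du\Bigg\}.
\end{equation}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:water} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:channel} in Appendix~\ref{app:channel}.

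\begin{remark}
As $\alpha\to1$, the expression in braces tends to $\frac1{2\theta}(\sum_i\min\{\theta,\sigma_i^2\}-D)+\frac12\sum_i(\log(\sigma_i^2/\theta))_+$. This is the dual form of classical reverse water-filling with water level $\theta$. The shape of the solution changes at $\alpha=1$. Above it, the codebook law $q$ has polynomial tails, while each $W_S(\cdot|x)$ has bounded support. Below it, $q$ itself has bounded support.
\end{remark}

At $\alpha=1-2/d$ the density $p$ ceases to be integrable. For isotropic covariance, the remaining orders have a simple answer.

\begin{proposition}\label{prop:sphere}
Let $\alpha\le1-2/d$ and $0<D\le d$. The maximum of $R_\alpha(P;D)$ over $\cP(\Id)$ is $\frac\alpha{1-\alpha}\log\frac dD$. It is attained by the uniform law on the sphere of radius $\sqrt d$.
\end{proposition}
\begin{proof}
For any source, output $0$ with probability $D/d$ and output $X$ otherwise. Taking $Q$ to be the point mass at $0$ gives the upper bound. For $X$ uniform on the sphere, $y\mapsto\E|X-y|^{2\beta}$ is radial, and it is superharmonic because $2-d\le2\beta<0$. It is therefore at most its value $d^\beta$ at the origin. Lemma~\ref{lem:holder} in Appendix~\ref{app:main}, with $k(x,y)=|x-y|^2$, gives $I_\alpha\ge\beta\log(D/d)$.
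\end{proof}

\subsection{Incorporating the perception constraint}
Call $d_P$ \emph{moment-based} if it depends only on the means and covariances of its arguments. The main example is the Fréchet distance used to evaluate generative models~\cite{heusel}. It is the Wasserstein distance $W_2$ between the Gaussian laws with those moments.

Let $X_0=\Sigma^{-1/2}X$. Describe a reproduction $Y$ by the triple $k=(m_Y,\Sigma_Y,F)$ of its mean, its covariance and $F=\E X_0Y^\top$. For moment-based $d_P$, both constraints depend only on $k$ and $\Sigma$. Let $\mathcal K(D,\Delta)$ be the set of triples with $\Sigma_Y\succeq F^\top F$ that satisfy them, and put $M(k)=\Id-F\Sigma_Y^\dagger F^\top$.

\begin{theorem}[Worst-case RDP function]\label{thm:rdp}
Let $\alpha>1-2/d$ and let $d_P$ be moment-based. The maximum of $R_\alpha(P;D,\Delta)$ over $\cP(\Sigma)$ is attained by $p_\Sigma$ and equals
\[
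\overline R_\alpha(D,\Delta):=\inf_{k\in\mathcal K(D,\Delta)}\Phi_\alpha(M(k)).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $R_\alpha(P;D,\Delta)=\inf_k\cR_\alpha(P_{X_0};M(k))$ for every $P$. If $Y$ has triple $k$, the best affine estimate of $X_0$ from $Y$ has error matrix $M(k)$. Data processing gives the inequality ``$\ge$''.

Conversely, let $\hat X$ reproduce $X_0$ with error matrix at most $M(k)$, and let $\tilde X$ be the best affine estimate of $X_0$ from $\hat X$. Then $N:=\E\tilde X\tilde X^\top=\E X_0\tilde X^\top\succeq F\Sigma_Y^\dagger F^\top$. Since $\ker\Sigma_Y\subseteq\ker F$, the matrix $\big(\begin{smallmatrix}N&F\\F^\top&\Sigma_Y\end{smallmatrix}\big)$ is positive semidefinite. Hence $NN^\dagger F=F$ and $\Sigma_Y\succeq F^\top N^\dagger F$. Let $\nu$ be independent centered noise of covariance $\Sigma_Y-F^\top N^\dagger F$. Then
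\begin{equation}\label{eq:decoder}
Y=m_Y+F^\top N^\dagger\tilde X+\nu
\end{equation}
has triple $k$, and $I_\alpha(X;Y)\le I_\alpha(X;\hat X)$.
\end{proof}

\subsection{Case study: scalar sources}
For $d=1$ the theorems cover every order. Let $0<D<\sigma^2$ and let $d_P$ be the Fréchet distance. It is optimal to take $m_Y=0$, and the perception constraint becomes $|\sigma_Y-\sigma|\le\Delta$. Minimizing the correlation required by the distortion constraint gives
\begin{equation}\label{eq:scalar}
\overline R_\alpha(D,\Delta)=\Phi_\alpha(1-\rho^2),\qquad
\rho=\frac{\sigma^2+\sigma_Y^2-D}{2\sigma\sigma_Y},\qquad
\sigma_Y=\max\big\{\sqrt{\sigma^2-D},\ \sigma-\Delta\big\}.
\end{equation}
Thus the variance-interval rule of~\cite{wei} is correct for this perception measure, with $\Phi_\alpha$ in place of the Gaussian rate.

At $\alpha=1/3$ the hardest scalar source is uniform. At $\alpha=1/2$ it is the semicircle law. In that case, with $c=\sqrt{1+S}$, we have $G=2/(1+c)$ and $\Psi=\log\frac{2(1+c)}{3+c^2M}$. The maximizer is $c=\sqrt{1+3/M}-1$, so
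\[
\max_{P\in\cP(\sigma^2)}R_{1/2}(P;D)=\log\frac{1+\sqrt{1+3\sigma^2/D}}{3}.
\]

\begin{remark}
For the true distance $W_2$ we obtain only bounds. The scalar worst case is at least \eqref{eq:scalar}, because $W_2$ dominates the Fréchet distance~\cite{gelbrich}. It is at most $\Phi_\alpha(m)$, where $\sigma^2m+(\sigma\sqrt m-\Delta)_+^2=D$. To see this, use the interpolation of~\cite{freirich}. If $\hat X$ is a conditional mean with error $e\le\sigma^2m$ and $X'$ is a posterior sample, then $\hat X+(1-\Delta/\sqrt e)_+(X'-\hat X)$ meets both constraints.
\end{remark}

We now return to the Gaussian source. The next result applies to every perception measure, since it leaves the output law unchanged.

\begin{proposition}\label{prop:gauss}
Let $(X,Y)$ be centered jointly Gaussian scalars whose correlation satisfies $0<|\rho|<1$. For every $\alpha\ne1$, some coupling with the same marginals and the same $\E(X-Y)^2$ has strictly smaller $I_\alpha$.
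\end{proposition}
\begin{proof}
Let $f$ be the joint density and $Q$ the Sibson minimizer, which is Gaussian. Then $(f/(f_XQ))^{\alpha-1}=e^{\varphi}$ for a quadratic $\varphi$ with $\varphi_{xy}\ne0$. For smooth compactly supported $\chi$ and small $|\epsilon|$, the function $f_\epsilon=f+\epsilon\,\partial_x^2\partial_y\chi$ is a density with the same marginals and the same $\E XY$. Integration by parts gives
\[
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\iint f_\epsilon^\alpha(f_XQ)^{1-\alpha}=-\alpha\iint\chi\,\partial_x^2\partial_ye^\varphi .
\]
The polynomial $e^{-\varphi}\partial_x^2\partial_ye^\varphi$ has the nonzero cubic part $\varphi_x^2\varphi_y$. So the derivative is nonzero for some $\chi$, and one sign of $\epsilon$ lowers $D_\alpha(f_\epsilon\|f_XQ)$.
\end{proof}

The values in~\cite[Thms.~1 and~2]{wei} are rates of feasible Gaussian channels of this kind. They are therefore strict upper bounds. The convolution in Step~2 of the converse in~\cite{wei} evaluates $I_\alpha(\tilde X;\tilde Y)$, whereas the argument needs $I_\alpha(X;\tilde Y)$. We do not find the exact Gaussian function. For $\alpha>1$, however, $D_\infty(\mathcal N(0,\Id)\|p)$ is finite, so Theorem~\ref{thm:main} determines it within a constant that does not depend on the distortion.

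\section{A Universal Functional Representation}\label{sec:code}
A \emph{code} consists of common randomness independent of $X$ and, for each of its values, a prefix-free binary encoder and a decoder that outputs $Y$. If $\ell$ is the codeword length, the Campbell cost of order $t>0$, in nats, is $L(t)=\frac1t\log\E\,2^{t\ell}$.

\begin{theorem}[Minimax Campbell cost]\label{thm:code}
Let $t>0$ and $\alpha=1+t$. There is a constant $c_t$, depending only on $t$, such that the following hold for all $d,\Sigma,D,\Delta$ and all moment-based $d_P$ with $\overline R_\alpha(D,\Delta)<\infty$.
\begin{itemize}
\item Every code that meets both constraints for the Student source $p_\Sigma$ has $L(t)\ge\overline R_\alpha(D,\Delta)$ on that source.
\item There is one code that, for every source in $\cP(\Sigma)$, meets both constraints with $L(t)\le\overline R_\alpha(D,\Delta)+c_t$.
\end{itemize}
\end{theorem}

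\subsection{Proof: converse}
Let $Q$ give the common randomness its true law and then give each codeword $c$ mass $2^{-\ell(c)}$. Put any remaining mass on a dummy symbol. The joint law of the source, the randomness and the codeword has density at most $2^\ell$ with respect to $P_X\times Q$. By data processing, $I_\alpha(X;Y)\le L(t)$. Now apply Theorem~\ref{thm:rdp}.

\subsection{Proof: construction via the Poisson functional representation}
Choose $k\in\mathcal K(D,\Delta)$ with $\Phi_\alpha(M(k))\le\overline R_\alpha+1$. Then $M(k)\succ0$, since $\Phi_\alpha$ is infinite at singular matrices (Appendix~\ref{app:main}). Whiten the source and discard the eigenspace on which $M(k)$ equals one. By \eqref{eq:Phi}, this does not increase $\Phi_\alpha$. If nothing remains, no message is needed. Otherwise let $X$ and $d$ refer to the remaining part, whose target error matrix is some $M_S$ by Theorem~\ref{thm:channel}. It suffices to simulate $W_S$ and then apply \eqref{eq:decoder}. By the last statement of Lemma~\ref{lem:three}, the coefficients in \eqref{eq:decoder} do not depend on the source.

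We use the representation of~\cite{li} and, as in~\cite{flamich}, encode the selected point by normalized weights. Our weights must not depend on the source. Let $(Z_i,\tau_i)$ be a Poisson process of intensity $q(z)\,dz\,d\tau$ on $\mathbb R^d\times(0,\infty)$. Put $\Lambda(x,z)=K(x,z)_+^{1/t}/\mu$, and select the point $(Z,\tau)$ that minimizes $\tau_i/\Lambda(X,Z_i)$. By the mapping theorem, $Z\sim W_S(\cdot|X)$ and $\tau=E\Lambda(X,Z)$, where $E$ is a unit exponential independent of $(X,Z)$. Given $(X,Z,\tau)$, the other points form a Poisson process whose intensity is a restriction of the original one.

Let $\delta=1/(2t)=(\beta-1)/2$. For a scale $\varrho>0$ chosen below, set
\[
\xi=\frac{\mu\tau}{\varrho\,g(z)^{1/t}},\qquad
w(z,\tau)=\min\Big\{1,\ \frac{\delta}{2\tau}\min\{\xi,\xi^{-1}\}^\delta\Big\},\qquad
\Omega=\sum_iw(Z_i,\tau_i).
\]
Since $w\le1$ and $\int w\,d\tau\le1$, we have $\E e^\Omega\le e^{e-1}$. The lengths $\lceil\log_2(\Omega/w(Z_i,\tau_i))\rceil$ satisfy Kraft's inequality. By the description of the unselected points,
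\begin{equation}\label{eq:length}
\E\,2^{t\ell}\le2^t\,\E(1+\Omega)^t\ \E\, w(Z,\tau)^{-t}.
\end{equation}
At the selected point, $\xi=E(K/g(Z))^{1/t}/\varrho$. Also $w^{-t}\le1+(4t)^t\tau^t(\xi^{1/2}+\xi^{-1/2})$, and
\[
\E[\tau^t\xi^{\pm1/2}]=\Gamma(t+1\pm\tfrac12)\,\varrho^{\mp1/2}\mu^{-\alpha}J(\pm\delta),\qquad
J(\epsilon):=\E\int q(z)\,g(z)^{-\epsilon}K(X,z)_+^{\beta+\epsilon}\,dz .
\]
Apply Lemma~\ref{lem:master} with $j=2$ and $b=\beta+\epsilon$, and use \eqref{eq:Eomega}. With $a_0=\beta-1+d/2$ and $n(\epsilon)$ as in \eqref{eq:parts},
\[
J(\epsilon)=\frac{\Gamma(\beta+1+\epsilon)}{\beta\,\Gamma(\beta-1)}\,\frac{\Gamma(a_0)}{\Gamma(a_0+\epsilon)}\,n(\epsilon),\qquad \epsilon=\pm\delta .
\]
This does not depend on the source, so we may take $\varrho=J(\delta)/J(-\delta)$.

It remains to bound $J(\delta)J(-\delta)$. By log-convexity, $\Gamma(a_0)^2\le\Gamma(a_0+\delta)\Gamma(a_0-\delta)$, which removes the dimension. The first expression in \eqref{eq:parts} has a nonnegative integrand and $V\ge1$, so $n(\delta)\le n(0)=tG$. In the second expression $\Pi$ is decreasing, so Chebyshev's association inequality gives
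\[
n(-\delta)\le tG\ \E\big[V^\delta(1+\delta(V-1))\big].
\]
The last expectation depends only on $t$, and is finite because $1+\delta<\beta$. Hence $\E w^{-t}\le1+c_t'\mu^{-\alpha}G$ for a constant $c_t'$. By \eqref{eq:param}, $\mu^{-\alpha}G=e^{t\Phi_\alpha(M_S)}\ge1$. Substituting in \eqref{eq:length} completes the proof.\hfill$\square$

\section{Conclusion}
For $\alpha>1-2/d$, the laws \eqref{eq:pq} play the role under Sibson's information that the Gaussian plays under Shannon's. They are the hardest sources of a given covariance at every distortion, and their rate-distortion functions are explicit. For $\alpha>1$, they also determine the minimax Campbell cost up to a constant depending only on $\alpha$. Three questions remain open: the exact function of the Gaussian source, the exact worst case under perception measures that depend on the whole output law, and the anisotropic worst case for $\alpha\le1-2/d$.

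\appendices
\section{Integrals of the Kernel}\label{app:kernel}
In the appendices $\alpha>1-2/d$, except that Lemma~\ref{lem:holder} holds for all orders. Fix $S\succ0$ and put
\[
\omega_v(x)=x^\top vS(\Id+vS)^{-1}x .
\]
For $x\ne0$ this is strictly increasing in $v$ and less than $|x|^2$. Also $\omega_1(x)=|Tx|^2$. If $\alpha<1$, then $K\ge g(z)$, so the negative powers of $K$ below are well defined.

The next computation is a variant of Dirichlet's method for the potential of an ellipsoid. When $2/(1-\alpha)$ is a positive integer, the equality case of \eqref{eq:A} is Newton's theorem that an ellipsoidal shell has constant potential in its interior~\cite{kellogg}.

\begin{lemma}\label{lem:master}
Let $j\in\{1,2\}$, and let $b$ be such that $a>0$, where
\[
\begin{array}{llll}
b>0,& a=b+1+d/2-j,& c=(\pi/|\eta|)^{d/2}\,\Gamma(b+1)/\Gamma(a)&\text{if }\alpha>1,\\[2pt]
b<0,& a=j-b-d/2,& c=(\pi/|\eta|)^{d/2}\,\Gamma(a)/\Gamma(-b)&\text{if }\alpha<1.
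\end{array}
\]
If $1+\eta\omega_1(x)\ne0$, then
\begin{equation}\label{eq:master}
\int_{g>0}g(z)^{j-1-b-d/2}K(x,z)_+^b\,dz=c\int_{\mathcal V}v^{-b-1}|v-1|^{j-1}\,\Pi(v)\,\big(1+\eta\omega_v(x)\big)_+^{j-1}dv .
\end{equation}
\end{lemma}
\begin{proof}
Rescale $x$ and $z$ so that $\eta=\pm1$. Replace the constant $1$ in $g$, in $K$ and in $1+\eta\omega_v$ by a real variable $y$. Both sides vanish for $y\le-|x|^2$. We compare their Laplace transforms in $y$ at $\lambda>0$. Write $r=|Cz-Hx|^2$.

If $\eta=1$, then $g=K+r$ and $y=K+r-|z|^2$. Use $g^{-a}=\Gamma(a)^{-1}\int_0^\infty\tau^{a-1}e^{-\tau g}d\tau$ and integrate over $K>0$. The transform of the left side is
\[
\frac{\Gamma(b+1)}{\Gamma(a)}\int_0^\infty\!\!\int\frac{\tau^{a-1}}{(\lambda+\tau)^{b+1}}\,e^{\lambda|z|^2-(\lambda+\tau)r}\,dz\,d\tau,
\qquad\text{and we set } v=\frac{\lambda+\tau}\tau .
\]
If $\eta=-1$, then $K=g+r$ and $y=g+|z|^2$. Represent $K^b$ in the same way and integrate over $g>0$. The transform is
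\[
\frac{\Gamma(a)}{\Gamma(-b)}\int_0^\infty\!\!\int\frac{\tau^{-b-1}}{(\lambda+\tau)^{a}}\,e^{-\lambda|z|^2-\tau r}\,dz\,d\tau,
\qquad\text{and we set } v=\frac\tau{\lambda+\tau} .
\]
Put $\zeta=\lambda/|v-1|$. In both cases the fraction in the integrand is $v^{-b-1}\zeta^{d/2-j-1}$, and $|d\tau|=\lambda\,dv/(v-1)^2$. The exponent is
\[
-\zeta\big[(1-v)|z|^2+vr\big]=-\zeta(z-z_v)^\top(\Id+vS)(z-z_v)+\eta\lambda\omega_v(x),\qquad z_v=v(\Id+vS)^{-1}CHx .
\]
The Gaussian integral in $z$ therefore leaves
\[
c\int_{\mathcal V}v^{-b-1}|v-1|^{j-1}\Pi(v)\,\lambda^{-j}e^{\eta\lambda\omega_v(x)}dv .
\]
This is finite: for $\alpha>1$ the integrand is $O(v^{-a-1})$ at infinity, and for $\alpha<1$ we have $b<0$. Since $\lambda^{-j}e^{\eta\lambda\omega}$ is the transform of $(y+\eta\omega)_+^{j-1}$, the two sides agree for almost every $y$.

Both sides are continuous at $y=1$. On the right, this follows from dominated convergence. On the left, if $\eta=1$, the integrand is continuous and has bounded support. If $\eta=-1$, then $K$ can vanish on $|z|\le1$ only when $z=Tx$ and $|z|=1$, which is excluded by hypothesis. The substitution $z=\sqrt y\,z'$ then shows continuity.
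\end{proof}

\begin{lemma}\label{lem:three}
For every $x\in\mathbb R^d$,
\begin{align}
\int p(z)K(x,z)_+^\beta\,dz&\le G,\label{eq:A}\\
\int q(z)K(x,z)_+^{\beta-1}dz&\le\mu,\label{eq:B}\\
\int q(z)K(x,z)_+^\beta\,dz&\ge(\beta-1)\,\E\big[(V-1)\Pi(V)(1+\eta\omega_V(x))\big].\label{eq:C}
\end{align}
All three are equalities if $1+\eta\omega_1(x)>0$, and in particular if $g(x)\ge0$. Inequality \eqref{eq:C} is strict if $1+\eta\omega_1(x)<0$. If $\alpha>1$, then under $W_S$ the mean $\E[Z|X=x]$ is linear in $x$, and $\E[ZZ^\top|X=x]$ is a polynomial of degree two.
\end{lemma}
\begin{proof}
The normalizing constants in \eqref{eq:pq} come from
\[
\int g^{-a}=\Big(\frac\pi\eta\Big)^{d/2}\frac{\Gamma(a-d/2)}{\Gamma(a)}\quad(\eta>0),\qquad
\int_{g>0} g^{a-1}=\Big(\frac\pi{|\eta|}\Big)^{d/2}\frac{\Gamma(a)}{\Gamma(a+d/2)}\quad(\eta<0).
\]
Take $(j,b)=(1,\beta)$, $(1,\beta-1)$ and $(2,\beta)$ in Lemma~\ref{lem:master}, and write $\Theta=1+\eta\omega_V(x)$. The three integrals equal
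\[
\E[\Pi(V)1\{\Theta>0\}],\qquad \tfrac1\alpha\E[V\Pi(V)1\{\Theta>0\}],\qquad(\beta-1)\E[(V-1)\Pi(V)\Theta_+].
\]
Since $(\beta-1)(V-1)>0$, this proves the claims about \eqref{eq:A}--\eqref{eq:C} when $1+\eta\omega_1(x)\ne0$.

If $1+\eta\omega_1(x)=0$, then $\alpha<1$. Approach $x$ by $x_n=(1-1/n)x$, where equality holds. Fatou's lemma gives \eqref{eq:A} and \eqref{eq:B}. In \eqref{eq:C} the integrand is at most a constant times $K^{1-d/2}$, because $g\le K$ and $1-\beta-d/2>0$. On the ball, $K(x_n,z)$ is bounded and is at least $|\eta||z-Tx_n|^2$. The integrands are thus uniformly integrable, and \eqref{eq:C} passes to the limit.

For the last statement, repeat the proof of Lemma~\ref{lem:master} with $(j,b)=(1,\beta-1)$ and an extra factor $z$ or $zz^\top$. The Gaussian integral replaces this factor by $z_v$ or by $z_vz_v^\top+\frac{v-1}{2\lambda}(\Id+vS)^{-1}$, both bounded in $v$. On inversion, the extra factor $1/\lambda$ becomes $y+\omega_v(x)$. The results are linear and quadratic in $x$, respectively.
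\end{proof}

We need two more identities. For any $X$ with law in $\cP(\Id)$,
\begin{equation}\label{eq:Eomega}
\Pi(v)\,\E\,\omega_v(X)=\Pi(v)\tr[vS(\Id+vS)^{-1}]=-2v\Pi'(v).
\end{equation}
Next let $\epsilon=0$, or let $\alpha>1$ and $\epsilon>1-\beta$. The function $v^{-\beta-\epsilon}(v-1)\Pi(v)$ vanishes at both ends of $\mathcal V$. Integrating its derivative gives, for every $S\succeq0$,
\begin{equation}\label{eq:parts}
n(\epsilon):=\E\big[V^{-\epsilon}(V-1)\big(\Pi(V)-2\eta V\Pi'(V)\big)\big]=2\eta\,\E\big[V^{-\epsilon}\big(1-\epsilon(V-1)\big)\Pi(V)\big].
\end{equation}
In particular $(\beta-1)n(0)=G$. Averaging \eqref{eq:C} over any source in $\cP(\Id)$ therefore yields
\begin{equation}\label{eq:h}
h:=\E\int q(z)K(X,z)_+^\beta\,dz\ \ge\ G,\qquad\text{with equality if $g(X)\ge0$ almost surely.}
\end{equation}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:water}}\label{app:main}
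\subsection*{Converse}
We use a Hölder bound of the kind underlying the variational formulas of~\cite{esposito}.

\begin{lemma}\label{lem:holder}
Suppose $k(X,Y)$ is integrable and $\E\,k(X,y)_+^\beta\le G_0$ for all $y$. If $\alpha<1$, suppose also that $k(X,\cdot)\ge0$ almost surely. Then $I_\alpha(X;Y)\ge\beta\log\E\,k(X,Y)-\log G_0$.
\end{lemma}
\begin{proof}
Fix $Q$ with finite divergence. Let $f$ be the density of the absolutely continuous part of $P_{XY}$ with respect to $P_X\times Q$, and integrate against $P_X\times Q$. If $\alpha>1$, there is no singular part, and $\E k\le(\int f^\alpha)^{1/\alpha}G_0^{1/\beta}$. If $\alpha<1$, then $\int f^\alpha=\int(fk)^\alpha k^{-\alpha}\le(\E k)^\alpha G_0^{1-\alpha}$. Take logarithms.
\end{proof}

For $S\succ0$ take
\begin{equation}\label{eq:k}
k(x,y)=K(x,T^{-1}y)=g(x)-\eta(x-y)^\top(\Id+S)(x-y).
\end{equation}
If $\hat X$ has error matrix $M'$, then $\E k(X,\hat X)=\kappa(S,M')$. Suppose $D_\infty(P\|p)<\infty$. By \eqref{eq:A} and the symmetry of $K$, the lemma applies with $G_0=e^{D_\infty(P\|p)}G(S)$. Hence
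\begin{equation}\label{eq:conv}
I_\alpha(X;\hat X)\ge\Psi(S,M')-D_\infty(P\|p).
\end{equation}
By continuity this holds for all $S\succeq0$. This proves the lower bounds in Theorem~\ref{thm:main}.

\subsection*{Achievability}
\begin{lemma}\label{lem:ach}
For every $P\in\cP(\Id)$ and $S\succeq0$, there is a reproduction $\hat X$ in the range of $S$, with finite error matrix $M'$, such that $I_\alpha(X;\hat X)\le\Psi(S,M')$.
\end{lemma}
\begin{proof}
Let $S\succ0$. By \eqref{eq:B}, $W_S(\cdot|x)$ has mass at most one. Draw $Z$ from it and output $TZ$. With the remaining probability, output $x$ itself. This second branch can occur only if $\alpha<1$ and $g(x)<0$.

Let $Q$ be the image of $q$ under $T$. The second branch is singular with respect to $P\times Q$, so
\[
D_\alpha(P_{X\hat X}\|P\times Q)=\frac1{\alpha-1}\log\frac h{\mu^\alpha}=\beta\log\frac h\mu-\log h .
\]
The error matrix is finite: for $\alpha<1$, $Z$ is bounded, and for $\alpha>1$, $k(X,\hat X)>0$. By \eqref{eq:k},
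\[
\kappa(S,M')=h/\mu+\E\big[g(X)1\{\text{second branch}\}\big].
\]
If $\alpha>1$, then $\kappa=h/\mu$ and $h=G$, so the divergence equals $\Psi(S,M')$. If $\alpha<1$, then $0<\kappa\le h/\mu$, $h\ge G$ and $\beta<0$. So the divergence is at most $\Psi(S,M')$, strictly if $h>G$.

For singular $S$, apply this construction to the projection of $X$ on the range of $S$, and output zero on the kernel. Neither $G$ nor $\kappa$ changes. For $S=0$, take $\hat X=0$.
\end{proof}

The next lemma turns this family of bounds into a bound at a prescribed distortion. Note that $r\mapsto\beta e^{r/\beta}$ is increasing for both signs of $\beta$.

\begin{lemma}\label{lem:dual}
Let $P\in\cP(\Id)$, $B\succeq0$, $c\ge0$ and $r\in\mathbb R$. Suppose that every reproduction with finite error matrix $M'$ satisfies
\begin{equation}\label{eq:support}
\beta e^{I_\alpha(X;\hat X)/\beta}+\tfrac\alpha2\tr(BM')\ge\beta e^{r/\beta}+\tfrac\alpha2c .
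\end{equation}
Put $S_\lambda=(\lambda B-\Id)_+$ and $\kappa_\lambda=1+\eta(\tr\min\{\Id,\lambda B\}-\lambda c)$. Then $r\le\sup_{\lambda>0}\{\beta\log\kappa_\lambda-\log G(S_\lambda)\}$.
\end{lemma}
\begin{proof}
Let $E_\lambda=(\Id-\lambda B)_+$, so that $\Id+S_\lambda=\lambda B+E_\lambda$. For any $M'$,
\begin{equation}\label{eq:split}
d-\tr[(\Id+S_\lambda)M']=\tr\min\{\Id,\lambda B\}-\lambda\tr(BM')+\tr[E_\lambda(\Id-M')].
\end{equation}

\emph{Case 1: $G(S_\lambda)^{1/\beta}=\lambda$ for some $\lambda>0$.} Take $\hat X$ from Lemma~\ref{lem:ach} with $S=S_\lambda$. Then $E_\lambda\hat X=0$, so the last term of \eqref{eq:split} vanishes. Hence
\[
\beta e^{I_\alpha(X;\hat X)/\beta}\le\frac{\beta\kappa(S_\lambda,M')}\lambda=\frac{\beta\kappa_\lambda}\lambda+\frac\alpha2\big(c-\tr(BM')\big).
\]
With \eqref{eq:support} this gives $\beta e^{r/\beta}\le\beta\kappa_\lambda/\lambda$. That is, $r\le\beta\log\kappa_\lambda-\log G(S_\lambda)$.

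\emph{Case 2: there is no such $\lambda$.} Since $G(S_\lambda)=1$ for small $\lambda$, continuity gives $G(S_\lambda)^{1/\beta}>\lambda$ for all $\lambda$. As $G\le1$, this forces $\beta<0$. Taking $\hat X=X$ in \eqref{eq:support} gives $0\ge\beta e^{r/\beta}+\frac\alpha2c$, or $-\eta c\le e^{r/\beta}$. Now $0<\kappa_\lambda G(S_\lambda)^{-1/\beta}<\kappa_\lambda/\lambda\to-\eta c$ as $\lambda\to\infty$. Apply the decreasing function $\beta\log(\cdot)$.
\end{proof}

Fix $P\in\cP(\Id)$ and put $\phi(M)=\beta e^{\cR_\alpha(P;M)/\beta}$ for $M\succ0$. A quantizer with finitely many values shows that $\cR_\alpha(P;M)<\infty$. Clearly $\phi$ is nonincreasing.

It is also convex. Take two channels with reference laws $Q_1,Q_2$ and finite divergences $\beta\log J_1$ and $\beta\log J_2$. Use them with probabilities $\pi_1,\pi_2$, and append the choice to the output. In the reference law, give $Q_i$ weight proportional to $\pi_iJ_i$. The resulting divergence is $\beta\log(\pi_1J_1+\pi_2J_2)$, and the error matrices average.

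Thus $\phi$ has a subgradient $-\frac\alpha2B$ at $M$, with $B\succeq0$. This gives \eqref{eq:support} with $r=\cR_\alpha(P;M)$ and $c=\tr(BM)$. For singular $M'$, use $M'+\epsilon\Id$ and let $\epsilon\downarrow0$. If $M\preceq\Id$, the last term of \eqref{eq:split} at $M'=M$ is nonnegative, so $\beta\log\kappa_\lambda\le\beta\log\kappa(S_\lambda,M)$. Lemma~\ref{lem:dual} now gives $\cR_\alpha(P;M)\le\Phi_\alpha(M)$.

If $M\preceq\Id$ is singular, take $S=s\,uu^\top$ with $Mu=0$ and $u\ne0$. As $s\to\infty$, $\kappa$ is a positive constant and $G\to0$. So $\Phi_\alpha(M)=\infty$, and the upper bound is trivial.

\subsection*{Reverse water-filling}
After whitening, the distortion is $\tr(\Sigma M')$. For the converse, replace the reproduction by the conditional mean, so that $M'\preceq\Id$. Apply \eqref{eq:conv} with $P=p$ and $S=(\Sigma/\theta-\Id)_+$, and use \eqref{eq:split} with $\lambda B=\Sigma/\theta$. This shows that $R_\alpha(p_\Sigma;D)$ is at least \eqref{eq:water}.

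For any $P\in\cP(\Sigma)$, the function $D\mapsto\beta e^{R_\alpha(P;D)/\beta}$ is convex and nonincreasing, as above. Let $-\frac\alpha2b$ be a subgradient at $D$. Then \eqref{eq:support} holds with $B=b\Sigma$, $c=bD$ and $r=R_\alpha(P;D)$. If $b>0$, Lemma~\ref{lem:dual} with $\theta=1/(\lambda b)$ bounds $r$ by \eqref{eq:water}. If $b=0$, it gives $r\le0$, and \eqref{eq:water} is nonnegative, as $\theta\to\infty$ shows. This proves Theorem~\ref{thm:water}.

\subsection*{Uniqueness}
Suppose $\cR_\alpha(P;M)=\Phi_\alpha(M)$ for all $0\preceq M\preceq\Id$. For $S=s\Id$ with $s>0$, take $\hat X$, $M'$ and $Q$ from the proof of Lemma~\ref{lem:ach}. The error matrix $M''$ of $\E[X|\hat X]$ satisfies $M''\preceq M'$ and $M''\preceq\Id$. Therefore
\[
\Psi(S,M')\le\Phi_\alpha(M'')\le I_\alpha(X;\hat X)\le D_\alpha(P_{X\hat X}\|P\times Q)\le\Psi(S,M').
\]
So $h=G$, and $Q$ is the Sibson minimizer. The strict case of \eqref{eq:C} shows that $1+\eta\omega_1(X)\ge0$ almost surely. Letting $s\to\infty$ gives $g(X)\ge0$ almost surely, so the second branch never occurs. The form of the Sibson minimizer then gives
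\begin{equation}\label{eq:flat}
\E\,K(X,z)_+^\beta=G\qquad\text{for $q$-almost every }z .
\end{equation}

Let $\alpha>1$. By \eqref{eq:A}, $p(z)K(x,z)_+^\beta\,dz/G$ is a Markov kernel, and by \eqref{eq:flat} it maps $P$ to $p$. It is supported on $\{z:|\sqrt{1+s}\,x-\sqrt s\,z|^2\le g(x)/\eta\}$, which shrinks to $x$ as $s\to\infty$. Hence $P=p$.

Let $\alpha<1$ and $s=1$. The kernel $K$ is continuous and positive when $g(x),g(z)\ge0$. So \eqref{eq:flat} holds on the whole closed ball, and by \eqref{eq:A} it also holds with $p$ in place of $P$. For $\nu=P-p$ we get $\iint K^\beta d\nu\,d\nu=0$. Now $K^\beta$ is a positive mixture over $\tau>0$ of the kernels
\[
e^{-\tau K}=e^{-\tau}\,e^{-\tau|\eta||x|^2}\,e^{-\tau|\eta||z|^2}\,e^{2\sqrt2\,\tau|\eta|\,x^\top z}.
\]
Expanding the last factor writes $\iint e^{-\tau K}d\nu\,d\nu$ as a sum, with positive coefficients, of the squares of all moments of $e^{-\tau|\eta||x|^2}\nu(dx)$. These moments must all vanish for some $\tau$. Since $\nu$ has compact support, $\nu=0$.\hfill$\square$

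\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}
The normalization of $W_S$ is the equality case of \eqref{eq:B}. By rotation, it suffices to consider diagonal matrices $S=\operatorname{diag}(s_i)$ and $M=\operatorname{diag}(m_i)$. Put
\[
\gamma_0=\frac\mu G,\qquad\gamma_i=\frac1{\alpha G}\,\E\Big[\frac{V\Pi(V)}{1+Vs_i}\Big],\qquad\text{so that}\qquad
\frac{\partial\Psi}{\partial s_i}=\frac\alpha2\Big(\gamma_i-\frac{m_i}\kappa\Big).
\]
We have $-2v(v-1)\Pi'(v)=\Pi(v)\sum_i\big(v-\frac{(1+s_i)v}{1+vs_i}\big)$. Hence \eqref{eq:parts} with $\epsilon=0$ reads
\begin{equation}\label{eq:gamma}
(1+\eta d)\gamma_0=1+\eta\sum_i(1+s_i)\gamma_i .
\end{equation}

Suppose $s$ maximizes $\Psi(\cdot,M)$ over $[0,\infty)^d$, with a finite value, and let $A=\{i:s_i=0\}$. Then $\kappa\gamma_i=m_i$ for $i\notin A$, and $\kappa\gamma_i=\kappa\gamma_0\le m_i$ for $i\in A$. Multiplying \eqref{eq:gamma} by $\kappa=1+\eta d-\eta\sum_i(1+s_i)m_i$ gives
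\begin{equation}\label{eq:kkt}
(1+\eta d)(1-\kappa\gamma_0)=\eta\sum_{i\in A}(m_i-\kappa\gamma_0).
\end{equation}
If $A$ is empty, then $\kappa=1/\gamma_0$ and $m_i=\gamma_i/\gamma_0$. In other words, $M=M_S$ and $\Psi(S,M)=\frac1{\alpha-1}\log(G/\mu^\alpha)$.

Now fix $S\succ0$ and let $X\sim p$. The error matrix $M'$ of \eqref{eq:W} is diagonal, by symmetry under sign changes of the coordinates. By \eqref{eq:conv} and Lemma~\ref{lem:ach},
\[
\Phi_\alpha(M')\le I_\alpha(X;\hat X)\le\Psi(S,M').
\]
So $S$ maximizes $\Psi(\cdot,M')$, with $A$ empty. This proves \eqref{eq:param}.

Finally let $\alpha>1$. By Lemma~\ref{lem:three}, the first and second moments of $(X,\hat X)$ are the same for all sources in $\cP(\Id)$. Lemma~\ref{lem:ach} then gives $I_\alpha(X;\hat X)\le\Psi(S,M_S)=\Phi_\alpha(M_S)$.

If $0<m_i<1$ for all $i$, the set $\{s\ge0:\kappa>0\}$ is bounded and contains $0$, and $\Psi\to-\infty$ as $\kappa\to0$. So a maximizer exists. If $A$ were nonempty, we would have $\kappa\gamma_0<1$. The right side of \eqref{eq:kkt} would then be at most $\eta d(1-\kappa\gamma_0)$, which is less than the left side. Hence $A$ is empty and $M=M_S$.\hfill$\square$

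\end{document}
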